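\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Prescribing the L$^1$-norms of all increments\\
of a martingale up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $d$ be a pseudometric on $\{0,\ldots,n\}$ or on $\{0,1,2,\ldots\}$ with
$d(i,j)\le d(i,k)$ for $i\le j\le k$. For each $D>2+2\sqrt2$ we construct a
real martingale with
\[
 d(i,j)\ \le\ \E|S_j-S_i|\ \le\ D\,d(i,j)\qquad\text{for all }i,j.
\]
No $D<3$ works for all such $d$. The infimum of the admissible constants is
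exactly $3$ if $d$ is also assumed to be the metric of an unweighted graph,
and exactly $2$ if $d$ is also assumed to be translation invariant.
Consequently, in discrete time, the L$^1$-norms of the increments of any
Banach space valued martingale are within a factor $5$ of those of a real one.

A continuous pseudometric on $[0,1]$ is shown to be bi-Lipschitz equivalent to
the L$^1$-distance of a real martingale if and only if it is of bounded turning.
\end{abstract}

\noindent{\small\emph{AMS subject classifications:} Primary 60G42, 60E15;
secondary 60G44, 46B85.\\
\emph{Keywords:} Bounded turning, extremal problem, martingale,
moment inequalities, time change.}

\section{Introduction and main results}

This article describes, up to a universal constant factor, the arrays
$(\E|S_j-S_i|)_{i,j}$ that can arise from a real martingale, see
Theorems~\ref{T.discrete} and~\ref{T.continuous}. The question comes from the
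theorem of Mattner \& R\"osler~(2008) that
\begin{equation}\label{MR}
 \inf\E|S_n|\ =\ \max\,\Big\{a_k-\sum_{i<k}a_i\Big\}_{k=1}^n\cup
 \Big\{\frac{a_k}2\Big\}_{k=3}^n ,
\end{equation}
the infimum being over all martingales with $S_0=0$ and
$\E|S_k-S_{k-1}|=a_k$ for each $k$. Their proof of ``$\ge$'' uses only the
triangle inequality and Jensen's inequality. So these two tools give the
complete answer for the $n+1$ increments occurring in~\eqref{MR}. We ask how
much of this survives when all $\binom{n+1}2$ increments are considered at
once. It turns out that exactness is lost, but only by a factor which is
bounded independently of~$n$.

Some notation is needed to make this precise. The time set $I$ will be
$\{0,\ldots,n\}$ or $\N_0:=\{0,1,2,\ldots\}$, in which cases we call it
\emph{discrete}, or else $[0,1]$. For a pseudometric $d$ on $I$ we consider the
following assumptions:
\begin{itemize}
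\item[J:] $d(i,j)\le d(i,k)$ whenever $i\le j\le k$;
\item[R:] J holds, and $d(j,k)\le d(i,k)$ whenever $i\le j\le k$;
\item[T:] J holds, and $d(i,j)$ depends only on $|j-i|$;
\item[G:] $d$ is the shortest path metric of a connected graph with vertex set
$I$ and all edges of length one.
\end{itemize}
Clearly T implies R. We write JG for ``J and G'', and RG for ``R and G''.
By Jensen's inequality, $(i,j)\mapsto\E|S_j-S_i|$ satisfies J for every
martingale. In the converse direction, we look for martingales with
\begin{equation}\label{goal}
 d(i,j)\ \le\ \E|S_j-S_i|\ \le\ D\,d(i,j)\qquad\text{for all }i,j\in I .
\end{equation}
For an assumption A, let $D_{\mathrm A}$ be the infimum of all $D$ such that,
for every $n$ and every pseudometric $d$ on $\{0,\ldots,n\}$ satisfying A,
some real martingale satisfies~\eqref{goal}.

\begin{thm}[Discrete time]\label{T.discrete}
We have
\[
 3\le D_{\mathrm J}\le 2+2\sqrt2,\qquad 2\le D_{\mathrm R}\le3,\qquad
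 D_{\mathrm{JG}}=3,\qquad D_{\mathrm{RG}}=D_{\mathrm T}=2 .
\]
All five upper bounds remain valid for $I=\N_0$. All five lower bounds remain
valid if submartingales are admitted in~\eqref{goal}.
\end{thm}

\begin{thm}[Continuous time]\label{T.continuous}
Let $d$ be a continuous pseudometric on $I=[0,1]$. If $K\ge1$ and
\begin{equation}\label{BT}
 d(u,v)\ \le\ K\,d(s,t)\qquad\text{whenever }s\le u\le v\le t ,
\end{equation}
then \eqref{goal} holds with $D=16K$ for some real martingale whose paths are
right-continuous step functions. Conversely, if \eqref{goal} holds for a
martingale or for a submartingale, then \eqref{BT} holds with $K=2D$ or $K=4D$,
respectively.
\end{thm}

\begin{cor}[Vector-valued martingales]\label{C.vector}
Let $D>D_{\mathrm J}$, for example $D=5$. For every Bochner integrable
martingale $(M_k)_{k=0}^n$ with values in any Banach space, there is a real
martingale with
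\[
 \E\|M_j-M_i\|\ \le\ \E|S_j-S_i|\ \le\ D\,\E\|M_j-M_i\|
 \qquad\text{for all }i,j .
\]
This statement is false for $D<D_{\mathrm J}$, in particular for $D<3$.
\end{cor}

The proofs are given in Section~\ref{S.proofs}. Their main tool is
Lemma~\ref{L.main} of Section~\ref{S.aux}, which approximates $d(i,j)$ by the
measure of a union $B_{i+1}\cup\ldots\cup B_j$. The rest of the present section
comments on the results and relates them to earlier work.

Theorem~\ref{T.discrete} limits what any extension of~\eqref{MR} can achieve.
Suppose that $\alpha_{ij},\beta_{ij}\ge0$ and that
\[
 \sum_{i<j}\alpha_{ij}\,\E|S_j-S_i|\ \le\ \sum_{i<j}\beta_{ij}\,\E|S_j-S_i|
\]
for all real martingales $(S_k)_{k=0}^n$. Then
$\sum\alpha_{ij}d(i,j)\le(2+2\sqrt2)\sum\beta_{ij}d(i,j)$ for every
pseudometric satisfying J. Thus, after multiplication of its right hand side by
$2+2\sqrt2<4.83$, the given inequality becomes a formal consequence of the
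triangle inequality and of Jensen's inequality. Nothing of this kind is true in
L$^2$. There orthogonality forces a factor $\sqrt n$ already for the metric with
$d(i,j)=1$ for $i\ne j$.

Condition~\eqref{BT} is the \emph{bounded turning} condition of quasiconformal
geometry. Its necessity in Theorem~\ref{T.continuous} amounts to the bounds
$\E|S_n|\ge\frac12\max a_k$ for martingales and $\E|S_n|\ge\frac14\max a_k$ for
submartingales, which are noted by Mattner \& R\"osler~(2008). The new part is
the sufficiency. It applies, for instance, to the Euclidean distance along the
von Koch arc, in any homeomorphic parametrization. Jumps cannot be avoided in
general: for $d(s,t)=|t-s|$, a continuous martingale satisfying~\eqref{goal}
would have paths of finite variation and would hence be constant.

All real martingales constructed below are obtained from the product martingale
used by Mattner \& R\"osler~(2008) for proving ``$\le$'' in~\eqref{MR}, by a
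random scaling and a random time change which are independent of it. The work
lies in finding the time change. The exact values of $D_{\mathrm J}$ and
$D_{\mathrm R}$ are left open. Our construction for these two cases does not
look into the future of $d$, and Lemma~\ref{L.optimal} shows that under R no
choice of the sets $B_k$ with this property can beat the constant $3$. This does
not exclude a smaller constant for other martingales. The number $16$ in
Theorem~\ref{T.continuous} has not been optimized.

We turn to related results. The earlier sharp bounds of this type known to us,
such as those of Kemperman \& Smit~(1974) and of Mattner \& R\"osler~(2008),
concern the last term and the one-step increments. Reduction of dimension for
martingales has been studied with a similar restriction. Kallenberg \&
Sztencel~(1991) replace a Hilbert space valued martingale by an $\R^2$-valued
one with the same $\|M_k\|$ and $\|M_k-M_{k-1}\|$, and Ding, Lee \&
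Peres~(2013, Section~4) give a version with inequalities for uniformly smooth
spaces. These results hold pathwise. Corollary~\ref{C.vector} concerns
expectations only, but it covers all pairs of times and all Banach spaces.

In metric geometry, J is the time reversal of the self-contractedness of
Daniilidis, Ley \& Sabourau~(2010), and metrics satisfying R are called
Robinsonian or of $1$-bounded turning. Herron \& Meyer~(2012) found dyadic
bi-Lipschitz models for all arcs of bounded turning. Using these,
Freeman~(2022) proved that such arcs have Lipschitz dimension one. By Cheeger \&
Kleiner~(2013) they therefore embed bi-Lipschitzly into L$^1$. So
under~\eqref{BT} it was known that \emph{some} integrable process
satisfies~\eqref{goal} with \emph{some} constant. What we add is the martingale
property, together with the small and partly optimal constants of
Theorem~\ref{T.discrete}. The dyadic models should also lead to a version of
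Lemma~\ref{L.main} with a larger constant, but we do not use them. Martingales
occur in the study of quasiarcs by Freeman \& Gartland~(2022), in a different
role: there the arc is the sample space, and time is the scale.

Two classical ideas enter the proofs. The bound $D_{\mathrm T}\le2$ rests on
Stechkin's lemma on concave majorants of moduli of continuity, see DeVore \&
Lorentz~(1993, Chapter~2), and Lemma~\ref{L.main} may be read as an analogue of
that lemma without translation invariance. The lower bounds use the stability of
L$^1$ in the sense of Krivine \& Maurey~(1981). This alone gives the constant $2$
for arbitrary integrable processes. For the constant $3$ we combine it with a
property of submartingales, Lemma~\ref{L.smooth}.

\section{Auxiliary facts on unions of sets and on L$^1$-distances}\label{S.aux}

We write $\lambda$ for Lebesgue measure on $\R$. Given Borel sets
$B_1,B_2,\ldots$ of finite measure, or numbers $w(1),w(2),\ldots$, we put
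\[
 m(i,j):=\lambda(B_{i+1}\cup\ldots\cup B_j),\qquad
 w(i,j]:=\sum_{i<k\le j}w(k)\qquad\text{for }i\le j .
\]
The first lemma is elementary. In it, $w_t(k)$ is to be the measure of the
points whose last occurrence in $B_1,\ldots,B_t$ is in $B_k$.

\begin{lem}\label{L.sets}
Let $I$ be discrete, and let $w_t(k)\ge0$ be given for $t\in I$ and
$1\le k\le t$. Assume that $w_t(k)$ is nonincreasing in $t$ for each $k$, and
that $W_t:=w_t(0,t]$ is nondecreasing in $t$. Then there are Borel sets $B_t$,
depending only on $w_1,\ldots,w_t$, with $m(i,t)=w_t(i,t]$ for all $i\le t$.
\end{lem}

\begin{proof}
It suffices to achieve $B_1\cup\ldots\cup B_t=[0,W_t)$ and
$\lambda(B_k\setminus\bigcup_{k<l\le t}B_l)=w_t(k)$ for $k\le t$. Assume this
for $t-1$. Let $B_t$ consist of $[W_{t-1},W_t)$ and, for each $k<t$, of a subset
of $B_k\setminus\bigcup_{k<l<t}B_l$ of measure $w_{t-1}(k)-w_t(k)$. These pieces
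are disjoint and their measures add up to $w_t(t)$. So the assertion holds
for~$t$.
\end{proof}

The next lemma is the key step.

\begin{lem}\label{L.main}
Let $I$ be discrete and let $d$ be a pseudometric on $I$. Assume either
{\rm J} and put $\kappa:=2$, or {\rm R} and put $\kappa:=1$. Then there are
Borel sets $B_t$, depending only on $\kappa$ and on the restriction of $d$ to
$\{0,\ldots,t\}$, with
\[
 d(i,j)\ \le\ m(i,j)\ \le\ (\kappa+2\sqrt\kappa)\,d(i,j)
 \qquad\text{for all }i\le j .
\]
\end{lem}

\begin{proof}
Put $D:=\kappa+2\sqrt\kappa$, $\gamma:=\kappa+\sqrt\kappa-1$, and
\[
 e(i,j):=\min_{p\le i}d(p,j)\qquad\text{for }i\le j .
\]
Then $e(i,j)$ is nonincreasing in $i$ and nondecreasing in $j$, and $e(j,j)=0$.

\smallskip
\textsc{Step 1:} \textsl{For $a\le i\le j$ we have}
\begin{align}
 e(i,j)\ \le\ d(i,j)\ &\le\ \kappa\,e(i,j),\label{e1}\\
 d(a,j)\ &\le\ \max\{d(a,i)+e(i,j),\ \kappa\,e(i,j)\}.\label{e2}
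\end{align}

Under R we have $e=d$, and both claims are clear. Under J, choose $p\le i$ with
$d(p,j)=e(i,j)$. For $p\le x\le j$ we have $d(x,j)\le d(p,x)+d(p,j)\le2e(i,j)$.
This gives~\eqref{e1}, and also~\eqref{e2} if $p\le a$. If $p>a$, then
$d(a,j)\le d(a,p)+d(p,j)\le d(a,i)+e(i,j)$.

\smallskip
\textsc{Step 2:} \textsl{The induction hypothesis.}

We construct successively $w_1,w_2,\ldots$ as in Lemma~\ref{L.sets} such that
\begin{align}
 w_t(a,b]\ &\ge\ d(a,b)-\gamma\,e(b,t)&&\text{for }0\le a<b\le t,\label{inv1}\\
 w_t(i,t]\ &\le\ D\,e(i,t)&&\text{for }0\le i\le t.\label{inv2}
\end{align}
This will prove the lemma, by \eqref{inv1} with $b=t$ and by \eqref{inv2}
and~\eqref{e1}. For $t=0$ there is nothing to construct. So let $t\ge1$, let
$w_{t-1}$ be given, and put $h(i):=e(i,t)$.

Consider the closed set of all $w\in[0,\infty)^t$ with
\begin{equation}\label{LP}
 w(k)\le w_{t-1}(k)\quad(k<t),\qquad
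 w(a,b]\ge d(a,b)-\gamma h(b)\quad(0\le a<b\le t).
\end{equation}
It is nonempty: since $e(b,t-1)\le h(b)$ for $b<t$, we may take
$w(k)=w_{t-1}(k)$ for $k<t$ and $w(t)$ large. Fix an element $w$ minimizing
$w(0,t]$. Call $(a,b]$ \emph{tight} if $w(a,b]=d(a,b)-\gamma h(b)$. Every $k$
with $w(k)>0$ lies in a tight interval, for otherwise $w(k)$ could be decreased.

\smallskip
\textsc{Step 3:} \textsl{$w(i,t]\le D\,h(i)$ for $0\le i\le t$.}

Put $b_0:=i$. As long as $w(b_l,t]>0$, let $k_l$ be the least $k>b_l$ with
$w(k)>0$, and let $(a_l,b_{l+1}]$ be a tight interval containing $k_l$ whose
right end is as large as possible. The sequence $b_0<b_1<\ldots$ stops at some
$b_r$ with $w(b_r,t]=0$, and we may assume $r\ge1$. Write $h_l:=h(b_l)$. As
$a_l<k_l$, and as $w$ vanishes strictly between $b_l$ and $k_l$,
\begin{equation}\label{basic}
 w(b_l,b_{l+1}]\ \le\ w(a_l,b_{l+1}]\ =\ d(a_l,b_{l+1})-\gamma h_{l+1}.
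\end{equation}
We claim that
\begin{align}
 w(b_l,b_{l+1}]\ &\le\ (\gamma+1)h_l-\gamma h_{l+1}
   &&\text{for }0\le l<r,\label{first}\\
 w(b_l,b_{l+1}]\ &\le\ \kappa h_{l-1}-\gamma h_{l+1}
   &&\text{for }1\le l<r.\label{second}
\end{align}

If $d(a_l,b_{l+1})\le\kappa h_l$, then \eqref{first} follows from \eqref{basic}
and $\kappa\le\gamma+1$. Otherwise $a_l<b_l$ by~\eqref{e1}, and \eqref{e2}
together with $e(b_l,b_{l+1})\le h_l$ gives $d(a_l,b_{l+1})\le d(a_l,b_l)+h_l$.
Subtracting the constraint $w(a_l,b_l]\ge d(a_l,b_l)-\gamma h_l$ from the
equality in~\eqref{basic} then yields~\eqref{first}.

For $l\ge1$ we have $a_l\ge k_{l-1}>b_{l-1}$. Indeed, otherwise the tight
interval $(a_l,b_{l+1}]$ would contain $k_{l-1}$, contrary to the maximality of
$b_l$. Hence $d(a_l,b_{l+1})\le\kappa h_{l-1}$ by~\eqref{e1}, and \eqref{basic}
gives~\eqref{second}.

Averaging \eqref{first} and \eqref{second} with the weights $1-1/\sqrt\kappa$
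and $1/\sqrt\kappa$ gives
\[
 w(b_l,b_{l+1}]\ \le\ (\kappa-1)h_l+\sqrt\kappa\,h_{l-1}-\gamma h_{l+1}
 \qquad\text{for }1\le l<r .
\]
Add these inequalities to \eqref{first} with $l=0$. Since
$\kappa-1+\sqrt\kappa=\gamma$, each of $h_1,\ldots,h_r$ gets a nonpositive
coefficient. The coefficient of $h_0$ is at most $\gamma+1+\sqrt\kappa=D$. This
proves Step~3.

\smallskip
\textsc{Step 4:} \textsl{Definition of $w_t$.}

Define $w_t$ through its tail sums by
\[
 w_t(i,t]\ :=\ \max\{w(i,t],\ w_{t-1}(i,t-1]\}\qquad\text{for }0\le i<t .
\]
Then $W_t\ge W_{t-1}$, and \eqref{inv2} holds by Step~3 and the induction
hypothesis. We have $w_t(t)=w(t)$. A difference $\max\{x,y\}-\max\{x',y'\}$
always lies between $x-x'$ and $y-y'$, so $w(k)\le w_t(k)\le w_{t-1}(k)$ for
$k<t$. Thus $w_t$ meets the requirements of Lemma~\ref{L.sets}, and \eqref{inv1}
follows from~\eqref{LP}.
\end{proof}

The following complement is not needed for the theorems.

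\begin{lem}\label{L.optimal}
Suppose that a rule assigns a Borel set $B_t$ to each pseudometric on
$\{0,\ldots,t\}$ satisfying {\rm R}, for all $t\ge1$. Suppose further that, for
every such pseudometric $d$, the sets assigned to its initial restrictions
satisfy $d\le m\le Dd$. Then $D\ge3$.
\end{lem}

\begin{proof}
Assume $D<3$ and choose an integer $N\ge1$ with $\delta:=3-D-D/N>0$. We will use
that, for $i\le j$,
\begin{equation}\label{monge}
 m(i,t)-m(j,t)\ =\ \lambda\Big(\bigcup_{i<l\le j}B_l\setminus
 \bigcup_{j<l\le t}B_l\Big)\quad\text{is nonincreasing in }t\ge j .
\end{equation}

Take an unlimited supply of \emph{tickets} of each of the prices
$1,2,4,\ldots$\,. A \emph{word} is a sequence $(Q_1,\ldots,Q_t)$ of nonempty
finite sets of tickets. For $i\le j$, let $d(i,j)$ be the least total price of a
set of tickets meeting each of $Q_{i+1},\ldots,Q_j$. This defines a pseudometric
satisfying R. Extending the word does not change the values of $d$ and $m$
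already defined. We prove the following claim by induction on $k\in\N_0$.

\smallskip
\textsl{Let $(Q_1,\ldots,Q_s)$ be a word in which all tickets of $Q_s$ cost at
least $2^{k+1}$. Then it has an extension $(Q_1,\ldots,Q_t)$, $t\ge s$, such
that each added set consists of $Q_s$ and of tickets not in
$Q_1\cup\ldots\cup Q_s$, and such that
$m(i,t)\ge d(i,s)+k\delta2^k$ for all $i<s$.}

\smallskip
For $k=0$ take $t=s$. Let $k\ge1$, $c:=2^k$, $y:=(k-1)\delta c/2$ and
$r:=s+N+1$. Take new tickets $z_{s+1},\ldots,z_r$ of price $c$, and append
$Q_l:=Q_s\cup\{z_{s+1},\ldots,z_l\}$ for $s<l\le r$. Then $m(s,r)\le Dc$, so
some $j$ with $s<j<r$ has $m(j-1,r)-m(j,r)\le Dc/N$.

Put $z:=z_{j+1}$ and append $Q_{r+1}:=Q_s\cup\{z\}$. A set meeting $Q_j$ and
$Q_{r+1}$ costs at least $2c$, so $d(j-1,r+1)\ge2c$. The induction hypothesis
gives an extension of some length $t$ with $m(j-1,t)\ge2c+y$.
By~\eqref{monge},
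\[
 m(j,t)\ \ge\ 2c+y-Dc/N .
\]
This word of length $t$ is the required extension. To check this, let $i<s$ and
append $Q_{t+1}:=\{z\}$, so that $d(i,t+1)\ge d(i,s)+c$. The induction
hypothesis gives a further extension, of length $t'$, with
$m(i,t')\ge d(i,s)+c+y$. As $z$ belongs to each of $Q_{j+1},\ldots,Q_{t'}$, we
have $m(j,t')\le Dc$. Now \eqref{monge} yields
\[
 m(i,t)\ \ge\ m(j,t)+m(i,t')-m(j,t')\ \ge\ d(i,s)+\delta c+2y
 \ =\ d(i,s)+k\delta c ,
\]
and the claim is proved.

Apply it with $s=1$ and with $Q_1$ consisting of one ticket of price $2^{k+1}$.
We get $D2^{k+1}\ge m(0,t)\ge k\delta2^k$, which is false for large $k$.
\end{proof}

In continuous time we cannot simply pass to a limit with the sets $B_k$, since
the number of sets containing a given point may tend to infinity. We first
regroup the occurrences of points according to a quantity which is known in the
theory of paging as the reuse distance.

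\begin{lem}\label{L.cont}
Let $d$ be a continuous pseudometric on $[0,1]$ satisfying {\rm R}. Then there
are continuous nondecreasing functions $F_k:[0,1]\to[0,\infty)$, $k\in\Z$, with
$F_k(0)=0$ and
\begin{equation}\label{trunc}
 d(s,t)\ \le\ \sum_{k\in\Z}\min\{F_k(t)-F_k(s),\,2^k\}\ \le\ 15\,d(s,t)
 \qquad\text{for }s\le t .
\end{equation}
\end{lem}

\begin{proof}
Let $n=2^r$ and apply Lemma~\ref{L.main} with $\kappa=1$ to
$(i,j)\mapsto d(i/n,j/n)$. For $u\in B_b$, let $a(u,b)$ be the largest $a<b$
with $u\in B_a$, or $0$ if there is none. Put
\[
 B_b^k:=\{u\in B_b:\ 2^{k-1}<m(a(u,b),b)\le2^k\},\qquad
 G_k(j):=\sum_{b\le j}\lambda(B_b^k).
\]
Unless $B_b$ is a null set, it is the disjoint union of the $B_b^k$.

Fix $i<j$ and put $M:=m(i,j)$. The sets
$C_b^k:=\{u\in B_b^k:a(u,b)\le i\}$, with $i<b\le j$ and $k\in\Z$, partition
$B_{i+1}\cup\ldots\cup B_j$ up to a null set. So the numbers
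$c_k:=\sum_{i<b\le j}\lambda(C_b^k)$ have sum $M$, and $c_k\le G_k(j)-G_k(i)$.
If $c_k>0$, take the largest $b\le j$ with $C_b^k\ne\emptyset$ and some
$u\in C_b^k$. Then $c_k\le m(i,b)\le m(a(u,b),b)\le2^k$. Finally, if $i<b\le j$
and $a(u,b)>i$, then $m(a(u,b),b)\le M$. Hence $G_k(j)-G_k(i)=c_k$ whenever
$2^{k-1}\ge M$. Together these facts give
\[
 M\ \le\ \sum_k\min\{G_k(j)-G_k(i),\,2^k\}\ \le\ M+\sum_{k:\,2^{k-1}<M}2^k
 \ \le\ 5M .
\]
Thus the functions $F_k^r(t):=G_k(\lfloor2^rt\rfloor)$ satisfy~\eqref{trunc}
with $d(2^{-r}\lfloor2^rs\rfloor,2^{-r}\lfloor2^rt\rfloor)$ in place of
$d(s,t)$. They vanish if $2^{k-1}\ge3d(0,1)$.

Fix $k$ and choose $r_0$ such that $15\,d(s,t)<2^k$ for $|t-s|\le2^{-r_0}$. For
$r\ge r_0$, the function $F_k^r$ then increases by less than $2^k$ on each
dyadic interval of length $2^{-r_0}$. So $F_k^r(1)\le2^{k+r_0}$. By Helly's
selection theorem and a diagonal argument, all $F_k^r$ converge pointwise along
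one sequence $r\to\infty$ to nondecreasing functions $F_k$. Dominated
convergence and the continuity of $d$ give~\eqref{trunc}. Its right hand
inequality shows that each $F_k$ is continuous.
\end{proof}

The passage from sets to martingales is provided by the next lemma. The process
$Z$ in its proof is, apart from an initial random sign, the martingale of
Mattner \& R\"osler~(2008).

\begin{lem}\label{L.clock}
Let $I$ be discrete or $[0,1]$, and let $\mu$ be a nonzero $\sigma$-finite
measure. Let $N_t$, $t\in I$, be measurable $\N_0$-valued functions on its
underlying space, nondecreasing in $t$, with $N_0=0$ and $\mu(N_t>0)<\infty$.
Then for every $p\in(0,1)$ there is a real martingale with $S_0=0$ and
\[
 \mu(N_s<N_t)\ \le\ \E|S_t-S_s|\ \le\ \frac{\mu(N_s<N_t)}{1-p}
 \qquad\text{for }s\le t .
\]
If $I=[0,1]$ and $N_t$ is right-continuous in $t$, then the paths of $S$ are
right-continuous step functions.
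\end{lem}

\begin{proof}
Let $g>0$ be a probability density with respect to $\mu$. Let $U,Y_1,Y_2,\ldots$
be independent, where $U$ has the density $g$, and $Y_l$ equals $1/p$ with
probability $p$ and $0$ otherwise. Then $Z_k:=Y_1\cdots Y_k$ is a martingale
with $Z_0=1$ and $\E|Z_l-Z_k|=2(1-p^{l-k})$ for $k\le l$. Put
\[
 S_t\ :=\ \frac{Z_{N_t(U)}-1}{2(1-p)\,g(U)} .
\]
Conditioning on $U$ gives
\[
 \E|S_t-S_s|\ =\ \int\frac{1-p^{N_t-N_s}}{1-p}\dd\mu ,
\]
and hence the stated bounds. In particular, each $S_t$ is integrable. Given $U$,
the process $S$ is a martingale, so it is a martingale for the filtration
generated by $U$ and its own past. The assertion about the paths is clear.
\end{proof}

The last two lemmas serve for the lower bounds. Let $\nu$ be the product of the
underlying probability measure with $\lambda$. For a random variable $Y$, let
$A(Y)$ be the set of all $(\omega,x)$ with $x$ between $0$ and $Y(\omega)$. For
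integrable $Y$ and $Z$ we have $\nu(A(Y))=\E|Y|$ and
\begin{equation}\label{polar}
 \E|Y-Z|\ =\ \E|Y|+\E|Z|-2\,\nu(A(Y)\cap A(Z)).
\end{equation}
Let $H_N:=\sum_{l=1}^N1/l$. The following is a quantitative form of the known
stability of L$^1$. The use of the Hilbert matrix for such purposes goes back to
Kwapie\'n \& Pe{\l}czy\'nski~(1970).

\begin{lem}\label{L.stable}
Let $U_1,\ldots,U_N,V_1,\ldots,V_N$ be random variables with
{\rm L}$^1$-norms at most $\rho$. If $\E|U_p-V_q|\le\alpha$ for $q\le p$ and
$\E|U_p-V_q|\ge\beta$ for $q>p$, then $(\beta-\alpha)(H_N-1)\le11\rho$.
\end{lem}

\begin{proof}
We have
\[
 \sum_{p\ne q}\frac{\E|U_p-V_q|}{q-p}\ \ge\ (\beta-\alpha)\sum_{p<q}\frac1{q-p}
 \ =\ (\beta-\alpha)N(H_N-1).
\]
Expand the left hand side by~\eqref{polar}. Since
\[
 \sum_{p=1}^N\Big|\sum_{q\ne p}\frac1{q-p}\Big|
 \ =\ \sum_{p=1}^N|H_{N-p}-H_{p-1}|\ \le\ 2\sum_{p=1}^N(H_N-H_{p-1})\ =\ 2N ,
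\]
the terms $\E|U_p|$ and $\E|V_q|$ contribute at most $4N\rho$. For the remaining
terms we apply Hilbert's inequality
$|\sum_{p\ne q}x_py_q/(q-p)|\le\pi\|x\|_2\|y\|_2$ pointwise to the indicators of
$A(U_p)$ and $A(V_q)$, and then the Cauchy--Schwarz inequality for $\nu$. This
bounds their contribution by $2\pi N\rho$. Finally, $4+2\pi<11$.
\end{proof}

The steps of a long L$^1$-bounded submartingale may all be large in L$^1$.
Nevertheless, most of them hardly change its distance from a fixed random
variable.

\begin{lem}\label{L.smooth}
Let $(S_k)_{k=0}^n$ be a submartingale with $S_0=0$ and $\E|S_j-S_i|\le\rho$ for
all $i,j$. Let $Z$ be any random variable with $\E|Z|\le\rho$. Then
\[
 \sum_{k=1}^n\Big|\,\E|S_k-Z|-\E|S_{k-1}-Z|\,\Big|\ \le\ 7\rho\,n^{3/4}.
\]
\end{lem}

\begin{proof}
Let $X_k:=S_k-S_{k-1}$, let $J_k$ be the interval with end points $S_{k-1}$ and
$S_k$, and let $\Delta_{kl}:=\lambda(J_k\cap J_l)$. Fix $k$ and consider the
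random function
\[
 \varphi(x)\ :=\ \frac1{|X_k|}\int_{J_k}(x-z)_+\dd z .
\]
Here and below, quotients by $|X_k|$ are read as $0$ if $X_k=0$. The function
$\varphi$ is determined at time $k$ and is continuously differentiable with
$0\le\varphi'\le1$. For $l>k$,
\[
 \varphi(S_l)-\varphi(S_{l-1})-\varphi'(S_{l-1})X_l
 \ =\ \frac1{|X_k|}\int_{J_k\cap J_l}|S_l-z|\dd z
 \ \ge\ \frac{\Delta_{kl}^2}{2|X_k|},
\]
and $\E\,\varphi'(S_{l-1})X_l\ge0$ by the submartingale property. Summation over
$l$ gives $\sum_{l>k}\E(\Delta_{kl}^2/|X_k|)\le2\E|S_n-S_k|\le2\rho$. By the
Cauchy--Schwarz inequality,
\[
 \sum_{l>k}\E\Delta_{kl}\ \le\ (2\rho)^{1/2}(n\,\E|X_k|)^{1/2}
 \ \le\ \rho\sqrt{2n}.
\]
Hence the sets $E_k:=\{(\omega,x):x\in J_k(\omega)\}$ satisfy
\[
 \int\Big(\sum_{k=1}^n\mathbf 1_{E_k}\Big)^2\dd\nu\ =\ \sum_{k,l}\E\Delta_{kl}
 \ \le\ n\rho+2n\rho\sqrt{2n}\ \le\ 4\rho\,n^{3/2}.
\]
Another application of the Cauchy--Schwarz inequality gives
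$\sum_k\nu(E_k\cap A(Z))\le2\rho\,n^{3/4}$.

Up to a null set, $E_k$ is the symmetric difference of $A(S_{k-1})$ and
$A(S_k)$. So, by~\eqref{polar}, the sum in the lemma is at most
\[
 \sum_{k=1}^n\big|\,\E|S_k|-\E|S_{k-1}|\,\big|+4\rho\,n^{3/4}.
\]
The last sum is at most $3\rho$, because $\E|S_k|=2\E(S_k)_+-\E S_k$, where
$\E(S_k)_+$ and $\E S_k$ are nondecreasing with values in $[0,\rho]$.
\end{proof}

\section{Proofs of the main results}\label{S.proofs}

\begin{proof}[Proof of Theorem~\ref{T.discrete}]
We begin with the upper bounds, for any discrete $I$. It suffices to find sets
$B_k$ with $d\le m\le Dd$, where $D$ is the bound in question. Indeed,
Lemma~\ref{L.clock} with $\mu=\lambda$ and $N_t=\sum_{k\le t}\mathbf 1_{B_k}$
then gives~\eqref{goal} with the constant $D/(1-p)$, for arbitrarily small
$p>0$. So Lemma~\ref{L.main} yields $D_{\mathrm J}\le2+2\sqrt2$ and
$D_{\mathrm R}\le3$.

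Assume T. Then $d(i,j)=\omega(|j-i|)$ with $\omega$ nondecreasing and
subadditive. If $I=\{0,\ldots,n\}$, we put $\omega(k):=\omega(n)$ for $k>n$,
which preserves both properties. As in the proof of Stechkin's lemma,
$\omega(k)\le\lceil k/l\rceil\,\omega(l)\le(1+k/l)\,\omega(l)$ for $k,l\ge1$.
Therefore
\[
 \Omega(0):=0,\qquad \Omega(k):=\inf_{l\ge1}\,(1+k/l)\,\omega(l)\quad(k\ge1)
\]
defines a nondecreasing concave sequence with $\omega\le\Omega\le2\omega$.
Lemma~\ref{L.sets} applies to $w_t(k):=\Omega(t-k+1)-\Omega(t-k)$ and gives
$m(i,j)=\Omega(j-i)$. Thus $D_{\mathrm T}\le2$.

Assume JG and put $\kappa:=2$, or assume RG and put $\kappa:=1$. Let
$B_k:=[-\kappa,0)\cup[d(0,k-1),d(0,k))$. For $i<j$ we have $d(i,j)\ge1$ and so
\[
 m(i,j)\ =\ \kappa+d(0,j)-d(0,i)\ \le\ (\kappa+1)\,d(i,j).
\]
A shortest path from $0$ to $j$ contains a step from some $p\le i$ to some
$q>i$. Then $d(i,q)\le\kappa\,d(p,q)=\kappa$ by~\eqref{e1}, and
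$d(q,j)=d(0,j)-d(0,q)\le d(0,j)-d(0,i)$ by J. Hence $d(i,j)\le m(i,j)$. Thus
$D_{\mathrm{JG}}\le3$ and $D_{\mathrm{RG}}\le2$.

We turn to the lower bounds. By subtracting $S_0$, we may always assume $S_0=0$.

Let $n=2N$ and $d(i,j):=\lceil|j-i|/N\rceil$. This metric satisfies T, R and G.
Suppose that some integrable process satisfies~\eqref{goal}. Then
Lemma~\ref{L.stable} applies with $U_p=S_p$, $V_q=S_{N+q}$, $\alpha=D$,
$\beta=2$ and $\rho=2D$, and gives $(2-D)(H_N-1)\le22D$. For fixed $D<2$ this
fails when $N$ is large. So $D_{\mathrm T}$, $D_{\mathrm{RG}}$ and
$D_{\mathrm R}$ are at least $2$.

It remains to prove $D_{\mathrm{JG}}\ge3$, which implies $D_{\mathrm J}\ge3$.
For positive integers $N$ and $L$, divide $\{0,\ldots,2NL-1\}$ into consecutive
\emph{blocks} of length $2L$, numbered $1,\ldots,N$. Put $t_q:=2NL-1+q$ for
$1\le q\le N$, and $n:=t_N\le3NL$. For $i$ in block $p$ and $i<j\le n$, let
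$d(i,j)$ be given by the table
\[
 \begin{array}{c|cc}
   & j\le t_p & j>t_p\\ \hline
  i\text{ even} & 1 & 2\\
  i\text{ odd}  & 2 & 3
 \end{array}
\]
and let $d(t_p,t_q):=2$ for $p\ne q$. Clearly J holds.

We check that $d$ is the metric of the graph whose edges are the pairs with
$d=1$. Each pair with $d=2$ has a common neighbour. For $(i,t_q)$ with $i$ even,
and for $(t_p,t_q)$, we may take an even element of block $N$, and for $(i,j)$
with $i$ odd we may take $i-1$. A pair with $d=3$ has the form $(i,t_q)$ with
$i$ odd in a block $p<q$. The neighbours of $i$ are the even numbers below $i$,
and each of them has graph distance $2$ from $t_q$. So G holds.

Let $1\le D<3$ and $\eta:=(3-D)/2$. Choose $N$ with $\eta(H_N-1)>33D$, and then
$L$ with $21DN(3NL)^{3/4}\le\eta L$. Suppose that a submartingale
satisfies~\eqref{goal}. Apply Lemma~\ref{L.smooth} with $\rho=3D$ to each of
$Z=S_{t_1},\ldots,S_{t_N}$ and add the results. This gives
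\[
 \sum_{k=1}^n\ \sum_{q=1}^N
 \Big|\,\E|S_k-S_{t_q}|-\E|S_{k-1}-S_{t_q}|\,\Big|\ \le\ \eta L .
\]
Each block $p$ contains $L$ odd numbers, and hence an odd $k=k_p$ for which the
inner sum is at most $\eta$. The even number $k_p-1$ lies in the same block. Put
$U_p:=S_{k_p-1}$ and $V_q:=S_{t_q}$. For $q\le p$ we have $\E|U_p-V_q|\le D$.
For $q>p$ we have
\[
 \E|U_p-V_q|\ \ge\ \E|S_{k_p}-S_{t_q}|-\eta\ \ge\ 3-\eta\ =\ D+\eta .
\]
Lemma~\ref{L.stable} now gives $\eta(H_N-1)\le33D$, contrary to the choice
of~$N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.continuous}]
Assume~\eqref{BT}, and let $\bar d(s,t)$ be the $d$-diameter of the interval
with end points $s$ and $t$. Then $\bar d$ is a pseudometric satisfying R, and
$d\le\bar d\le Kd$. In particular, $\bar d$ is continuous. Let $F_k$ be the
functions which Lemma~\ref{L.cont} provides for $\bar d$. On $\Z\times[0,1)$ put
\[
 \mu:=\sum_{k\in\Z}2^k\,\delta_k\otimes\lambda,\qquad
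 N_t(k,v):=\lfloor v+2^{-k}F_k(t)\rfloor .
\]
Then $N_0=0$, $N_t$ is finite, nondecreasing and right-continuous in $t$, and
\[
 \mu(N_s<N_t)\ =\ \sum_{k\in\Z}\min\{F_k(t)-F_k(s),\,2^k\}
 \qquad\text{for }s\le t .
\]
This lies between $d(s,t)$ and $15K\,d(s,t)$. Lemma~\ref{L.clock} with $p=1/16$
gives the required martingale.

Conversely, let $s\le u\le t$. For a martingale, $\E|S_u-S_s|\le\E|S_t-S_s|$.
For a submartingale we have the standard estimate
\[
 \E|S_u-S_s|\ \le\ 2\,\E(S_u-S_s)_+\ \le\ 2\,\E(S_t-S_s)_+
 \ \le\ 2\,\E|S_t-S_s| .
\]
Under~\eqref{goal} we have $d(u,v)\le\E|S_u-S_s|+\E|S_v-S_s|$, and so \eqref{BT}
follows with $K=2D$ or $K=4D$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C.vector}]
The pseudometric $\E\|M_j-M_i\|$ satisfies J by the conditional Jensen
inequality. This proves the first statement. For the second, it suffices to show
that every pseudometric $d$ on $\{0,\ldots,n\}$ satisfying J has this form, up
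to factors arbitrarily close to $1$.

Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $\{1,\ldots,L\}$. For
$\sigma\in\{1,\ldots,L\}^n$, let $\ell_\sigma$ be the length of the longest
common initial segment of $\sigma$ and $\xi$. In the space of real functions on
$\{0,\ldots,n\}\times\{1,\ldots,L\}^n$ with the maximum norm, put
\[
 V_k(p,\sigma)\ :=\ d(p,\,k\wedge\ell_\sigma).
\]
Then $V_k$ is a function of $\xi_1,\ldots,\xi_k$. By J, and by considering
$\sigma=\xi$, we get
\[
 \|V_j-V_i\|\ =\ \max_\sigma d(i\wedge\ell_\sigma,\,j\wedge\ell_\sigma)
 \ =\ d(i,j).
\]
The coordinate $(p,\sigma)$ of $V_k-V_{k-1}$ vanishes unless $\xi_k=\sigma_k$.
Hence the conditional expectation $C_k$ of $V_k-V_{k-1}$ given
$\xi_1,\ldots,\xi_{k-1}$ has norm at most $d(k-1,k)/L$. Since
$d(k-1,k)\le2d(i,j)$ for $i<k\le j$, the martingale
$M_k:=V_k-\sum_{l=1}^kC_l$ satisfies
\[
 \big|\,\|M_j-M_i\|-d(i,j)\,\big|\ \le\ \frac{2n}L\,d(i,j).
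\]
Letting $L\to\infty$ completes the proof.
\end{proof}

\end{document}
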